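# Distributed Preemption Decisions: Exact Local Model, Finite-Round Algorithms and Tight Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Connection preemption makes room for a high-priority call by removing flows along its route. When links decide for themselves, the outcome depends on how far they can communicate and for how long. For a route of $L$ links, flow-continuity probability $p$, neighborhood size $N_d$ and unlimited time, Jeon and Ji bounded the expected excess over the centralized optimum by a multiple of $L[(1+p^{N_d})^{L-N_d}-1]$. They left long flows and convergence time open.

This work first shows that the excess is zero, already for $N_d=1$ and for flows of any length. We then determine what can be achieved in $t$ rounds of nearest-neighbor exchange. With a Poisson number of flows per link, of mean $\mu$, a simple algorithm has expected excess at most $WL\min\{1/(t+1),\rho^t\}$. Here $W$ bounds the cost of clearing one link, and $\rho$ is an explicit function of $p$ and $\mu$. The constant in the first term and the base in the second are both optimal. The resulting decay length is at least exponential in $\mu$. For identical flows on a saturated route, we show that the optimal decay length is only $\Theta(\log^3\mu)$.

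## I. Introduction

A network with several service classes must sometimes remove existing flows to admit a more important call. Each link on the route has to free enough bandwidth, and the total weighted bandwidth removed should be small. Centralized preemption solves this problem exactly, but the problem is NP-hard [2] and requires the data of the whole route. Decentralized preemption [3] needs no communication, but links may remove different flows where one would have served them all.

Jeon and Ji [1] studied the ground between these extremes. They wrote the cost as a Hamiltonian $H$, and formed a local Hamiltonian $H^l$ by dropping interactions of range greater than $N_d$. Let $\Delta$ be the excess of $H$ at a minimizer of $H^l$ over the minimum of $H$. Their main theorem concerns a straight route and a new call of bandwidth $c_{new}$. Flows continue to the next link with probability $p$ and have bandwidths within $(1\pm\epsilon_B)B_0$. The theorem states that

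$$E(\Delta)\le 2c_{new}\frac{1+\epsilon_B}{1-\epsilon_B}\,L\left[(1+p^{N_d})^{L-N_d}-1\right].\tag{1}$$

This bound is small only when $N_d$ is at least of order $\log L$. It also describes only the limit of an iterative algorithm, in which information has had time to cross the route. Two issues remain: (a) *How large* is the error of the local model in fact? (b) *How long* must links communicate to reach a given error?

**Locality perspective:** We treat the range of the model and the distance traveled by information as separate resources. The results are as follows.

(a) *Exact local model:* The right side of (1) can be replaced by zero, for every $N_d\ge1$ and every realization of the flows (Theorem 1).

(b) *Finite-round guarantee:* After $t$ nearest-neighbor rounds, the error can be made at most $WL/(t+1)$ for flows of arbitrary lengths. For Poisson flows of geometric length, its expectation is also at most $WL\rho^t$ (Theorem 2).

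(c) *Matching lower bounds:* No algorithm improves the leading constant of the first bound or the base $\rho$ of the second (Theorem 3).

(d) *Saturated routes:* For identical flows on full links, the best possible error decays as $\exp(-\Theta(t/\log^3\mu))$ (Theorem 4). Most of the technical work lies in this result.

Section II formulates the problem, Section III gives the two models, and Section IV describes the algorithms. Section V states the results. Section VI discusses related work, and Section VII concludes. Proofs are in the Appendix.

## II. Distributed Preemption

### A. Example

Suppose that each pair of adjacent links carries a flow of cost 3, and that link $L$ also carries a one-link flow of cost 2. Links $s,\dots,L$ each need one flow removed. The one-link flow belongs to an optimal solution exactly when $L-s+1$ is odd.

All interactions here are between nearest neighbors. Yet the correct decision at link $L$ depends on the distant link $s$. An exact local model therefore does not by itself give a fast algorithm.

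### B. Problem Formulation

**Assumptions:** The route has links $1,\dots,L$. Flow $k$ uses a set $F_k$ of these links. It has bandwidth $B^k\in[B_-,B_+]$, where $B_\pm=(1\pm\epsilon_B)B_0$ and $0\le\epsilon_B<1$, and priority weight $\alpha_k\in(0,\alpha_{max}]$. Its cost is $w_k=\alpha_kB^k$. Link $i$ has a *deficit* $r_i\in[0,c_{new}]$, the bandwidth it must free. The deficit is at most the total bandwidth of the flows on the link.

A flow is *contiguous* if $F_k$ is an interval. This is the setting of (1), and we assume it everywhere except in the general part of Theorem 1.

**Variables:** For $i\in F_k$, let $d_i^k=1$ if link $i$ preempts flow $k$, and $d_i^k=0$ otherwise. A flow is paid for once if any link preempts it.

**Problem statement:** A set of flows *covers* an interval $I$ if it has bandwidth at least $r_i$ on each link $i\in I$. Let $\mathrm{OPT}(I)$ be the least cost of a cover, and let $\mathrm{OPT}=\mathrm{OPT}([1,L])$. Put

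$$W=\alpha_{max}\min\{c_{new}+B_+,\ B_+\lceil c_{new}/B_-\rceil\}.$$

If flows are collected one at a time, stopping no later than when their bandwidth reaches $c_{new}$, their cost is at most $W$.

**Goal:** Each link should meet its own deficit, and the total cost should be close to $\mathrm{OPT}$.

The route is *saturated* if each $r_i$ is the smaller of $c_{new}$ and the total bandwidth on link $i$. Flows are *identical* if $\epsilon_B=0$ and every $\alpha_k=\alpha_{max}$. When both hold, put $m=\lceil c_{new}/B_0\rceil$. A link with $n_i$ flows must then preempt $\min(m,n_i)$ of them, and $W$ is the cost of $m$ flows.

## III. Spatial Model of Preemption Decisions

### A. Global Model

Let $V(\mathbf d)$ be the number of links with $\sum_kB^kd_i^k<r_i$, and let $\beta>0$. The Hamiltonian of [1] is

$$H(\mathbf d)=\sum_kw_k\sum_{\emptyset\ne J\subseteq F_k}(-1)^{|J|+1}\prod_{i\in J}d_i^k+\beta V(\mathbf d).\tag{2}$$

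By inclusion–exclusion, the inner sum is 1 if some link preempts flow $k$, and 0 otherwise.

### B. Local Model

The local Hamiltonian $H^l$ keeps the terms of (2) with $\max J-\min J\le N_d$, together with $\beta V$.

The formula displayed in [1] keeps only the terms with $|J|\le2$, whereas the proof of (1) treats short-range terms of every order as retained. We follow the proof. The two versions coincide for $N_d=1$, with each pair counted once. For $N_d\ge2$ the higher orders are needed. Without them, a flow on four consecutive links has negative energy and is preempted even when no link has a deficit.

## IV. Distributed Preemption Algorithms

### A. Local Rules

As in [1], a link initially knows its deficit and the label, bandwidth and priority of each of its flows.

**Definition 1.** *In a $t$-local rule, each link $i$ preempts a set of its own flows with bandwidth at least $r_i$. The set depends only on the data of links within distance $t$, on $i$, $L$ and the model parameters, and on an independent random seed shared by all links. The error $\Delta$ of the rule is its total cost minus $\mathrm{OPT}$.*

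An algorithm with $i_{ter}$ synchronous iterations and neighborhood size $N_d$ has information radius $t=N_d\,i_{ter}$. If $\beta\ge W$, a link can repair a violated constraint without increasing $H$. In that case $\min H=\mathrm{OPT}$, and our lower bounds also apply to the excess of $H$ for algorithms that may violate constraints.

### B. Partition Algorithm

Let node $i$ lie between links $i$ and $i+1$. Call it *free* if no flow uses both links. The free nodes divide the route into *clusters*. Also divide the route into consecutive *blocks* of $t+1$ links, the last possibly shorter.

1. A cluster of at most $t$ links forms one *piece*. A larger cluster is cut into pieces at the block boundaries.
2. Each link computes a cheapest cover of its piece, breaking ties by flow labels. It preempts its own flows in that cover.

A link sees either its whole cluster with both boundaries, or at least $t+1$ links of the cluster. It can therefore identify its piece, and the rule is $t$-local.

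### C. Sweep Algorithm

This algorithm is for identical flows on a saturated route. A flow on $[a,b]$ has *start* $a$, *head* $b+1$ and *length* $b+1-a$. We *prefer* flows with larger heads, and break ties by label.

A *sweep* visits links from left to right and maintains a set of *active* flows. At link $x$ it discards the active flows with head at most $x$. It then *picks* the most preferred inactive flows through $x$ and makes them active, until $m$ are active or none remain.

For $t\ge4$, let $h=2\lfloor t/4\rfloor$ and divide the route into blocks of $h$ links, the last possibly shorter. The links of a block $[a,b]$ simulate a sweep of $[a-h,b+h]\cap[1,L]$, with flows truncated to this window. Each link of the block preempts the flows active at it. This rule is $t$-local.

### D. Information Exchange

Both algorithms use $t$ rounds of nearest-neighbor messages. A link receives $O(tf_{max})$ flow records, where $f_{max}$ is the largest number of flows on a link. The messages are thus larger than the binary decisions exchanged in [1].

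A sweep takes polynomial time. For the partition algorithm, put $m'=\lceil c_{new}/B_-\rceil$. A minimal cover has at most $2m'$ flows on any link, since the $m'$ reaching farthest in each direction make the others redundant. Dynamic programming therefore solves a piece in time $t(f_{max}+1)^{O(m')}$.

## V. Optimality and Complexity

### A. Spatial Dependence of Decision Variables

*1) Arbitrary flows.* For a finite set $D$ of links, let $\kappa(D)$ count the $i\in D$ for which $D\cap(i,i+N_d]=\emptyset$. This is the number of groups into which $D$ falls when it is split wherever consecutive elements differ by more than $N_d$.

**Lemma 1.** *Let $D_k=\{i:d_i^k=1\}$. Then $H^l(\mathbf d)=\sum_kw_k\kappa(D_k)+\beta V(\mathbf d)$.*

**Lemma 2.** *For adjacent intervals $I$ and $J$,*
$$\mathrm{OPT}(I)+\mathrm{OPT}(J)\le \mathrm{OPT}(I\cup J)+W.$$
*The term $W$ can be omitted if the node between them is free.*

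The proofs are in Appendices A and B. Lemma 2 shows that the price of cutting the route depends on neither the lengths nor the number of the flows.

*2) Geometric flows.* The number of flows is not specified in (1). We take it to be Poisson.

**Definition 2.** *In geometric traffic with continuity probability $p\in(0,1)$ and load $\mu>0$, the numbers of flows on the intervals $[a,b]\subset\mathbb Z$ are independent Poisson variables with means $\mu(1-p)^2p^{b-a}$. Labels are independent and uniform on $[0,1]$. The route sees the intersections of the flows with $[1,L]$. An assignment is any choice of bandwidths, priorities and deficits allowed by Section II. It may be random and may depend on the flows.*

The number of flows through both $i$ and $j$ is Poisson with mean $\mu p^{|j-i|}$. Define $\rho$ as the root in $(p,1)$ of

$$\varphi(x):=\sum_{j\ge0}\frac{(\mu p)^j}{j!\,(x-p^j)}=0.\tag{3}$$

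The root exists and is unique, because $\varphi$ decreases strictly from $+\infty$ to $-\infty$ on this interval.

**Lemma 3.** *Let $q_n$ be the probability that none of $n$ given consecutive nodes is free. There is $c=c(p,\mu)>0$ such that $q_n\le\rho^n$ and $q_n-q_{n+1}\ge c\rho^n$ for all $n\ge0$.*

The proof is in Appendix C.

*3) Identical flows on a saturated route.* Free nodes are very rare under heavy load. Sweeps forget their past much sooner than a free node appears. Put
$$\ell=\lfloor\log\mu/\log(1/p)\rfloor,$$
which is roughly how far the best flow through a link extends beyond it.

**Lemma 4.** *Whatever its active set on entering an interval $I$, a sweep makes no more picks in $I$ than there are flows in any cover of $I$. In particular, a sweep of the whole route is optimal.*

**Lemma 5.** *Fix $p$ and $m$. There are $c,C,\mu_0>0$ such that the following holds for geometric traffic on $\mathbb Z$ with $\mu\ge\mu_0$. Two sweeps begun at fixed links at or before link 1 have different active sets at link $n\ge1$ with probability at most $Ce^{-cn/\ell^3}$.*

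The proofs are in Appendices D and E. The scale $\ell^3$ has a simple origin. Each pick advances about $\ell$ links, with a fluctuation of order one. Two sweeps that are out of phase by order $\ell$ need about $\ell^2$ such steps to meet.

### B. Upper Bounds on the Error

**Theorem 1.** *Let $N_d\ge1$ and $\beta>0$. Let $\mathbf d^*$ minimize $H$, and let $\hat{\mathbf d}$ minimize $H^l$. If the flows are contiguous, then*
$$\Delta=H(\hat{\mathbf d})-H(\mathbf d^*)=0.$$
*For arbitrary sets $F_k$, we have $\Delta\le\sum_k w_k(\kappa(F_k)-1)$, summed over the flows preempted by $\mathbf d^*$.*

**Theorem 2.** *Let $t\ge1$. For all contiguous flows, the partition algorithm has $\Delta\le W\lfloor (L-1)/(t+1)\rfloor$. For geometric traffic and every assignment,*
$$E(\Delta)\le WL\min\Big\{\frac1{t+1},\ \rho^t\Big\}.$$

The proofs are in Appendices F and G. We make two observations.

(a) Truncating the Hamiltonian causes error only through flows that leave the route and rejoin it. In particular, the nearest-neighbor model is exact for shortest-path routing on lines and rings, the topologies singled out as open in [1].

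(b) For fixed $N_d$, the bound (1) grows exponentially in $L$, even with unlimited time. The bound of Theorem 2 is linear in $L$ and holds after $t$ rounds.

### C. Lower Bounds on the Error

**Theorem 3.** *Consider geometric traffic and $t\ge1$.*

*(a) For identical flows on a saturated route,*
$$\liminf_{\mu\to\infty}\ \inf_{t\text{-local rules}}E(\Delta)\ \ge\ W\Big(\frac{L}{t+1/(1-p)}-1\Big).$$

*(b) For every $p$, $\mu$ and $\epsilon_B>0$, there is $c>0$, independent of $L$ and $t$, such that under some assignment every $t$-local rule has*
$$E(\Delta)\ge c\,(L-t-1)\rho^t.$$

The proof is in Appendix H. Theorems 2 and 3 have the following consequences.

(a) For fixed $p$ and identical flows, the best bound valid at all loads is $(1+o(1))WL/t$ as $t\to\infty$ and $L/t\to\infty$. Thus no finite-round guarantee can be, like (1), both independent of the load and exponentially decreasing.

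(b) At a fixed load, with $\epsilon_B>0$ and $L\ge2t+2$, the best bound valid for all assignments is $\Theta(L\rho^t)$.

(c) By (3), $\rho\to p$ as $\mu\to0$, so the base in (1) is the light-load limit. On the other hand, $\rho\ge q_1=1-e^{-\mu p}$. The decay length $1/\log(1/\rho)$ is therefore at least $e^{\mu p}-1$.

### D. Saturated Routes

The assignment in Theorem 3(b) places deficits on carefully chosen links. When every link is full and the flows are identical, the decay length is far smaller.

**Theorem 4.** *Fix $p$ and $m$. There are $c,C,\mu_0>0$ such that the following hold for geometric traffic of identical flows on a saturated route with $\mu\ge\mu_0$.*

*(a) For all $L$ and all $t\ge4$, the sweep algorithm has*
$$E(\Delta)\le C\,W\,\frac Lt\,e^{-ct/\ell^3}.$$

*(b) There is $c_\mu>0$, depending also on $\mu$, such that for $t\ge\ell^3$ and $L\ge3t$, every $t$-local rule has*
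$$E(\Delta)\ge c_\mu WL\,e^{-Ct/\ell^3}.$$

The proof is in Appendix I.

### E. Optimality and Complexity Trade-off

**Corollary 1.** *Fix the traffic parameters and $\epsilon>0$, and let $L$ be large. Let $t^*$ be the least $t$ for which a $t$-local rule guarantees $E(\Delta)\le\epsilon$ under geometric traffic.*

*(a) If the guarantee must hold for all assignments and $\epsilon_B>0$, then*
$$t^*=\frac{\log(L/\epsilon)}{\log(1/\rho)}+O(1).$$

*(b) In the setting of Theorem 4, $t^*=\Theta(\log^3\mu\cdot\log L)$, with constants depending only on $p$ and $m$.*

The corollary follows by solving the bounds of Theorems 2–4 for $t$, and noting that a $t$-local rule is $t'$-local for all $t'\ge t$. If an error of $\epsilon$ *per link* is acceptable, then $\lceil W/\epsilon\rceil$ rounds suffice for any contiguous traffic.

## VI. Related Work and Discussions

**Connection preemption:** The closest work is [1], from which we take the problem, the Hamiltonians and the error measure. We know of no later improvement of (1). For contiguous flows, the centralized problem is an instance of unsplittable flow cover on a path. Approximation algorithms for it are given in [4], [5], [6], and do not address locality.

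**Truncated inclusion–exclusion:** Lemma 1 is a special case of the identity behind the bounds of Hunter [7] for trees and Dohmen [8] for chordal graphs. Theorem 1 adds the elementary observation that these bounds are tight at an optimal decision.

**Distributed covering:** Definition 1 follows Linial's LOCAL model [9], where parity arguments like that of Theorem 3(b) are standard. Cutting an instance into blocks is also classical [10], as is the greedy exchange argument of Lemma 4. General covering programs admit $(1+\epsilon)$-approximations in $\tilde O(\log n/\epsilon)$ rounds [11], [12]. When the optimum is of order $L$, those guarantees need at least order $L$ rounds to give a constant additive error, compared with order $\log L$ in Corollary 1. Boudier et al. [13] classify the worst-case approximability of local optimization problems on directed cycles.

**Decay of correlations:** Gamarnik, Goldberg and Weber [14] derive decentralized algorithms from correlation decay, under distributional conditions on local costs. Rebeschini and Tatikonda [15] study locality in minimum-cost flow. Here the randomness lies in the positions of the flows, and the costs may be adversarial or all equal.

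**Probabilistic tools:** Clusters are the busy periods of a discrete-time infinite-server queue, and Lemma 3 uses the classical renewal method for such queues [16]. Lemma 5 sets a bounded boundary effect against a small perturbation spread over a long interval. This idea comes from the Imry–Ma argument, made rigorous for spin systems by Aizenman and Wehr [17].

## VII. Conclusions

For contiguous flows, the nearest-neighbor model of preemption is exact, and the error of distributed preemption comes from limited communication time. We have determined this error in three regimes: uniformly over the load, at a fixed load with arbitrary bandwidths and deficits, and on saturated routes with identical flows.

Theorem 4 determines the exponent only up to factors depending on $p$ and $m$, and its two prefactors do not match. It remains open how the decay length depends on $m$, and whether it stays polylogarithmic in the load when bandwidths are independent and unequal.

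## Appendix

### A. Proof of Lemma 1

Only sets $J\subseteq D_k$ contribute to the term of flow $k$. Group them by their least element $i$. The group of $i$ contributes
$$\sum_{J'\subseteq D_k\cap(i,i+N_d]}(-1)^{|J'|}.$$
This is 1 if $D_k\cap(i,i+N_d]$ is empty, and 0 otherwise. ∎

### B. Proof of Lemma 2

Let $I$ lie to the left of $J$, and let $S$ be an optimal cover of $I\cup J$. Let $X\subseteq S$ consist of the flows meeting both intervals. Order $X$ by increasing start. Let $X'$ be the shortest initial segment with bandwidth at least $c_{new}$, or $X$ itself if there is none. Then $X'$ costs at most $W$.

The flows of $X$ through a link $i\in I$ form an initial segment. Either they all belong to $X'$, or they include $X'$ and $X'$ has bandwidth at least $c_{new}\ge r_i$. So $X'$ and the flows of $S\setminus X$ meeting $I$ together cover $I$. The flows of $S$ meeting $J$ cover $J$. Only $X'$ is used twice, and it is empty if the node is free. ∎

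### C. Proof of Lemma 3

Put $\nu=\mu p$. Given that a node is free, the status of later nodes depends only on flows starting after it. The free nodes therefore form a stationary renewal process, with
$$u_n:=P(n\text{ free}\mid0\text{ free})=e^{-\nu(1-p^n)}.$$
Expanding the exponential gives
$$U(z):=\sum_{n\ge0}u_nz^n=e^{-\nu}\sum_{j\ge0}\frac{\nu^j}{j!\,(1-p^jz)}=\frac{e^{-\nu}}z\varphi(1/z).$$

Let $\tau_n$ be the probability that none of the nodes $1,\dots,n$ is free, given that node 0 is free. Splitting at the last free node gives $\sum_{j=0}^nu_j\tau_{n-j}=1$. Hence
$$\sum_{n\ge0}\tau_nz^n=\frac1{(1-z)U(z)}.$$

The denominator is analytic in $|z|<1/p$. It equals 1 at $z=0$ and $e^{-\nu}$ at $z=1$. The function $\varphi$ has nonzero imaginary part off the real axis, is positive on $(1,\infty)$, and is negative on $(-\infty,0)$. The only zero of the denominator in the disc is therefore $1/\rho$, and it is simple because $\varphi'(\rho)<0$.

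It follows that $\tau_n/\rho^n$ has a nonzero limit and that $\sum_n\tau_n=e^\nu$. Every $\tau_n$ is positive, and $q_n-q_{n+1}=e^{-\nu}\tau_n$. This proves the lower bound. It also gives $q_n=e^{-\nu}\sum_{j\ge n}\tau_j$, so $q_n^{1/n}\to\rho$.

Harris's inequality [18] states that increasing events of independent variables are positively correlated. Applied to the flow counts, it gives $q_{jn}\ge q_n^j$. Taking $j$th roots and letting $j\to\infty$ yields $q_n\le\rho^n$. ∎

### D. Proof of Lemma 4

Let $A$ be the active set on entering $I$, and let $O$ be a cover of $I$ with the flows of $A$ removed. We modify $O$, without changing its size, so that it contains all picks made so far in $I$ and $O\cup A$ still covers $I$.

Suppose the sweep picks $f\notin O$ at link $x$. The earlier picks and $A$ do not cover $x$, so $O$ contains an unpicked flow $f'$ through $x$. Replace $f'$ by $f$. The head of $f$ is at least that of $f'$, and the links of $I$ before $x$ are covered by $A$ and the earlier picks. Thus $O\cup A$ remains a cover. At the end, $O$ contains every pick. ∎

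### E. Proof of Lemma 5

In this appendix and Appendix I, cost is counted in flows and $\ell$ is large. The letters $c$ and $C$ denote positive constants depending only on $p$ and $m$. Note that $1\le\mu p^\ell<1/p$. Put $g=\lfloor\ell/(100m)\rfloor$.

The plan is to withhold from one sweep a fraction of order $1/\ell$ of the flows that the other does not use. If the sweeps stay apart, the first then loses more ground than Lemma 4 allows. The perturbation is small enough for the conclusion to carry over to the true traffic.

**Step 1: Regular traffic.** Mark each flow independently with probability $\theta\in[0,1/4]$. Call a flow *overlong* if its length exceeds $\ell+g$. Call a link *regular* if no overlong flow starts there, and at least $m$ unmarked flows of length at least $\ell-g$ do. These two counts are Poisson, with means at most $Cp^g$ and at least $cp^{-g}$ respectively. So a link is irregular with probability at most $Cp^g$.

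In *regular traffic*, the flows starting at each link are conditioned on that link being regular. The families of flows starting at different links remain independent and identically distributed.

Let $x+Y_x$ be the largest head among flows starting in $[x-2g,x]$. In regular traffic $|Y_x-\ell|\le g$, and all flows starting before $x-2g$ have heads below $x+\ell-g$.

In unconditioned traffic, and for $s\ge0$, the probability that no flow starting at or before $x$ has head above $x+s$ is $\exp(-\mu p^s)$. The law with this distribution function has uniformly exponential tails about $\ell$. It gives probability at least $c$ to each of $\ell$ and $\ell+1$. The law of $Y_x$ in regular traffic is within total variation distance $C\ell p^g$ of it. Thus, with $v=E(Y_x)$ and uniformly in $\theta$,

$$|v-\ell|\le g,\qquad c\le\operatorname{Var}Y_x\le C,\qquad E|Y_x-v|^3\le C.\tag{4}$$

**Step 2: Separated chains.** In regular traffic, fix a link $z_0$ and $n\in\{m,2m\}$. Define
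$$z_j=z_0+\lfloor jv/n\rfloor\quad(1\le j\le n),\qquad z_{j+n}=z_j+Y_{z_j}\quad(j\ge1).$$
Let $f_j$ be a flow starting in $[z_j-2g,z_j]$ with head $z_{j+n}$. Put $R=\ell/(8m)$. The sequence is *spread up to $J$* if $|z_j-z_0-jv/n|\le R$ for all $j\le J$.

Consecutive terms of a spread sequence differ by at least $v/(2m)-2R>2g$. The increments along any specified spread sequence therefore depend on disjoint sets of starts, and the flows $f_j$ are distinct. Hence the probability of being spread is the same as for $n$ independent random walks with increments distributed as $Y_x$. We claim that

$$P(\text{spread up to }J)\ge\max\{1-CJ/\ell^2,\ c\,e^{-CJ/\ell^2}\}.\tag{5}$$

The first bound is Kolmogorov's maximal inequality. For the second, start a centered walk anywhere in $[-R/2,R/2]$ and run it for $\lfloor\gamma\ell^2\rfloor$ steps, where $\gamma$ is a small constant. By (4) and the Berry–Esseen theorem, its net displacement has either prescribed sign with probability at least $1/3$. By Kolmogorov's inequality, its displacement ever exceeds $R/2$ in absolute value with probability at most $1/6$. Choose the sign pointing toward zero. With probability at least $1/6$, the walk then stays in $[-R,R]$ and ends in $[-R/2,R/2]$. Iterating proves (5).

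**Step 3: One window.** Steps 3–6 prove the following.

*Claim. There are constants $\delta>0$ and $c_0\in(0,1/2]$ such that the following holds with $T=\lfloor\delta\ell^3\rfloor$. Fix any "old" flows, with starts at most 0 and heads at most $\ell+g$. Fix any active sets of two sweeps $S,S'$ at link 0. Let the flows with positive starts be geometric traffic with the overlong flows removed. Then the sweeps have the same active set at link $T$ with probability at least $c_0$.*

Consider a *modified experiment*. Mark the new flows with probability $\theta=M/\ell$, where the constant $M\ge1$ will be chosen after $\delta$. Run $S'$ up to link $T$ on all flows. Delete the marked flows that $S'$ did not pick, and run $S$ on those that remain.

All links in $[1,T]$ are regular with probability $1-o(1)$ as $\ell\to\infty$. Flows starting after $T$ do not affect the sweeps. In Steps 3–5 we therefore take the traffic to be regular at all positive links.

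Let $\pi_x$ and $\pi'_x$ be the numbers of picks of $S$ and $S'$ at $x$. Let $\mathcal F_y$ be generated by the flows starting at or before $y$, with their labels and marks. We use two facts.

(F1) Each sweep has $m$ active flows at every link of $[1,T]$. A pick at $x$ has head in $[x+\ell-g,x+\ell+g]$, because $m$ suitable unmarked flows start at $x$. Hence a new flow picked at $x$ starts in $[x-2g,x]$, and no old flow is picked after link $2g$. Any $\ell-g$ consecutive links carry at most $m$ picks of a sweep, since these picks are all active at the last of the links.

(F2) For $x\ge2\ell$, both $\pi_x$ and $\pi'_x$ are $\mathcal F_{x-\ell+3g}$-measurable. Indeed, $S'$ up to link $y$ is determined by $\mathcal F_y$. By (F1), the deletion of a flow starting at $y$ is determined by $\mathcal F_{y+2g}$, and hence so is $S$ up to link $y$. The number of picks at $x$ equals the number of active flows with head $x$, and these were picked at or before $x-\ell+g$.

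Put $I=[2\ell,T]$. Define the *loss* of $S$ as
$$\Lambda=\sum_{x\in I}\ \sum_{f\text{ picked by }S\text{ at }x}\big(x+Y_x-\mathrm{head}(f)\big),$$
where $Y_x$ is computed before deletion. Every term is nonnegative.

**Step 4: The loss is small.** Let $N=\sum_{x\in I}\pi_x$ and $\xi_x=Y_x-v$. Every flow active in $[4\ell,T]$ was picked in $I$. So the sum of $\mathrm{head}(f)-x$ over the picks in $I$ is at least $m(T-4\ell)$, and

$$\Lambda\le\sum_{x\in I}\pi_x\xi_x+vN-m(T-4\ell).\tag{6}$$

The variable $\xi_y$ is centered and independent of $\mathcal F_{y-2g-1}$. By (F2), the terms $\pi_x\xi_x$ and $\pi_y\xi_y$ are therefore orthogonal when $|x-y|>2g$. For the other pairs, use $2|\xi_x\xi_y|\le\xi_x^2+\xi_y^2$ and (F1). This gives
$$E\Big(\sum_{x\in I}\pi_x\xi_x\Big)^2\le m\sum_{x\in I}E(\pi_x\xi_x^2)\le C\,E(N)\le C\delta\ell^2.$$
So the first term of (6) exceeds $\ell$ with probability at most $C\delta$.

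Next apply Step 2 with $z_0=0$, $n=m$ and $J=\lfloor mT/v\rfloor+m+2$. The sequence is spread except with probability $C\delta$. When it is spread, the flows $f_j$ with $z_j\le T$ cover each link of $I$ at least $m$ times, because $f_j$ contains $[z_j,z_{j+m})$. There are at most $mT/v+1$ such flows.

By Lemma 4, $S'$ then makes at most $mT/v+1$ picks in $I$. The flows active for $S'$ in $I$ survive deletion and cover $I$. A second application of Lemma 4 gives $N\le mT/v+m+1$.

Fix $\delta$ small enough that the two failure probabilities total at most $0.2$. This choice does not depend on $M$. By (6),

$$P(\Lambda\le10m\ell)\ge0.8.\tag{7}$$

**Step 5: Disagreement makes the loss large.**

(i) *If $\pi_x\le\pi'_x$ on $3(m+1)\ell$ consecutive links of $I$, then the active sets agree at one of these links.*

The flows active for $S$ cover this interval. By Lemma 4, $S'$ makes at most $m$ more picks there than $S$. So $\pi_x\ne\pi'_x$ at no more than $m$ links, and $\pi_x=\pi'_x$ throughout some subinterval of $3\ell$ links.

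The first $\ell-g$ links of this subinterval carry at most $m$ picks. They therefore contain a stretch $[y+1,y+2g]$ without picks. By (F1), all later picks start after $y$, and neither sweep has yet picked such a flow.

By induction along the rest of the subinterval, the two sweeps now pick the same flows. At each link $S'$ takes the most preferred unpicked flows starting after $y$. These survive deletion, and $S$ takes equally many. After $\ell+g$ further links, the active sets agree.

(ii) *Let $x\in[2\ell,T-\ell]$. On the event $\pi_x>\pi'_x$, there is an event $E_x\in\mathcal F_{x+2g}$, of conditional probability at least $c\theta$ given $\mathcal F_{x-2g-1}$, on which link $x$ contributes at least 1 to $\Lambda$.*

By (F2), the conditioning determines $\pi_x$ and all $\pi'_y$ with $x\le y\le x+2g$. Let $E_x$ be the event that both of the following hold.

- Exactly one flow starting in $[x-2g,x]$ has head at least $x+\ell$. This flow $f$ starts at $x$, has length $\ell$, and is marked.
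- At each $y\in(x,x+2g]$ with $\pi'_y>0$, at least $m$ flows of length $\ell$ start.

There are at most $m$ such links $y$, and $\mu p^\ell$ is of order one. So $E_x$ has probability at least $c\theta$ in unconditioned traffic. Regularity changes this by at most $C\ell p^g=o(\theta)$.

Suppose $E_x$ occurs. If $\pi_x\ge2$, then $S$ picks some flow other than $f$ at $x$, and that flow has a smaller head. If $\pi_x=1$, then $\pi'_x=0$. In this case $S'$ does not pick $f$ at $x$. It does not pick $f$ in $(x,x+2g]$, where it has better flows, nor later, by (F1). So $f$ is deleted, and again $S$ picks a flow with a smaller head. This proves (ii).

(iii) Choose at least $c\delta\ell^2$ intervals of $3(m+1)\ell$ links in $[2\ell,T-\ell]$, separated by gaps of $\ell$ links. In each, let $x$ be the first link with $\pi_x>\pi'_x$. Call the interval *successful* if there is no such link or if $E_x$ occurs.

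By (F2), whether a given $x$ is that first link is determined by $\mathcal F_{x-2g-1}$. So are the outcomes of all earlier intervals. By (ii), each interval is thus successful with conditional probability at least $c\theta$, given the earlier outcomes. The number of successes dominates a binomial variable of mean at least $c\delta M\ell$.

Choose $M$ so that this mean is at least $20m\ell$. Then there are more than $10m\ell$ successes with probability $1-o(1)$. If the active sets never agree, (i) and (ii) show that every success adds at least 1 to $\Lambda$. By (7), the active sets agree somewhere in $[1,T]$ with probability at least $0.8-o(1)$.

**Step 6: Return to the true traffic.** Call an attempt to pick a flow a *search*. Let $A$ be the event that the active sets agree somewhere in $[1,T]$, and that $S$ makes at most $n_0=m\lceil T/(\ell-g)\rceil$ searches there. In regular traffic the second condition always holds. Removing the conditioning on regularity, we obtain $P_\theta(A)\ge1/2$, where $P_\theta$ is the law of the modified experiment. The true experiment has law $P_0$.

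Reveal the flows only as the searches require, scanning the possible triples (start, head, label) in order of preference. Run $S'$ first. Its trajectory has the same law in both experiments. Given this trajectory, the surviving new flows that it did not pick form a Poisson process on the unscanned region. The intensity is the original one under $P_0$, and $1-\theta$ times that under $P_\theta$.

Now run $S$. A search at $x$ scans the unscanned triples that pass through $x$. It stops at the first Poisson point, or on reaching an available flow that is already known, or when nothing remains. Its outcome is a function of the past and two fresh variables:

- an exponential variable, giving the mass scanned before the first point, measured in the original intensity;
- a uniform variable, which selects the start of that point.

The two experiments differ only in the rate of the exponential variables, which is 1 or $1-\theta$. The event $A$ depends on at most $n_0$ of them. For one such variable, the likelihood ratio has second moment $(1-\theta)^2/(1-2\theta)\le1+2\theta^2$ under $P_0$. The Cauchy–Schwarz inequality gives
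$$\tfrac14\le P_\theta(A)^2\le P_0(A)\,e^{2\theta^2n_0}\le P_0(A)\,e^{CM^2\delta}.$$
In the true experiment, sweeps that agree once agree from then on. This proves the Claim.

**Step 7: Many windows.** Divide $[1,JT]$ into $J$ windows of $T$ links, and condition on all overlong flows. Let $D$ be the number of windows that they meet. The Claim applies to every other window, conditionally on the flows starting before it. So the sweeps differ at link $JT$ with probability at most
$$E\big[(1-c_0)^{J-D}\big]\le(1-c_0)^JE(2^D).$$

A flow of length $s$ meets at most $2+s/T$ windows, and has at most $JTs$ positions in which it meets $[1,JT]$. The Poisson generating function gives
$$\log E(2^D)\le JT\sum_{s>\ell+g}s\,\mu p^{s-1}2^{2+s/T}\le CJT\ell p^g\le c_0J/2$$
for large $\ell$. The probability of disagreement is thus at most $e^{-c_0J/2}$. Take $J=\lfloor n/T\rfloor$. ∎

### F. Proof of Theorem 1

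A nonempty set $D$ has $\kappa(D)\ge1$. So $H\le H^l$ by Lemma 1.

Form $\bar{\mathbf d}$ from $\mathbf d^*$ by letting every link of $F_k$ preempt flow $k$ whenever some link does. The set of preempted flows is unchanged, and $V$ does not increase. Hence
$$H(\mathbf d^*)\le H(\hat{\mathbf d})\le H^l(\hat{\mathbf d})\le H^l(\bar{\mathbf d})\le H(\mathbf d^*)+\sum_kw_k(\kappa(F_k)-1),$$
where the sum is over the flows preempted by $\mathbf d^*$. If $F_k$ is an interval, then $\kappa(F_k)=1$. ∎

### G. Proof of Theorem 2

The cost of the algorithm is at most the sum of the optima of the pieces. By repeated use of Lemma 2, $\Delta$ is at most $W$ times the number of block boundaries lying inside clusters of more than $t$ links. There are $\lfloor(L-1)/(t+1)\rfloor$ block boundaries, which gives the first bound.

A boundary inside such a cluster belongs to a run of $t$ consecutive nodes, none of them free. There are $t$ possible positions for this run. By Lemma 3,
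$$E(\Delta)\le W\frac L{t+1}\,t\,q_t\le WL\rho^t.\qquad∎$$

### H. Proof of Theorem 3

**(a)** Charge each preempted flow to the leftmost link that preempts it. The set of flows charged to link $i$ is determined by the seed and by the flows truncated at link $i+t$.

Given this information, a flow present at link $i+t$ continues for $p/(1-p)$ further links on average. So a flow charged to $i$ is preempted by at most $t+1+p/(1-p)=t+1/(1-p)$ links in conditional expectation.

Link $i$ preempts at least $\min(m,n_i)$ flows. The number $N$ of distinct preempted flows therefore satisfies
$$\Big(t+\frac1{1-p}\Big)E(N)\ge\sum_{i=1}^LE\min(m,n_i).$$
The right side tends to $mL$ as $\mu\to\infty$.

Always $\mathrm{OPT}\le LW$, and $\mathrm{OPT}=W$ if $m$ flows span the route. The probability of this event tends to 1, so $E(\mathrm{OPT})\to W$. Each flow costs $W/m$, and the bound follows.

**(b)** Give every flow the priority weight $\alpha=\alpha_{max}$. Consider a cluster $[a,b]$ with $b>a$. Call the flows with $F_k=\{b\}$ *cheap*, and give them bandwidth $B_-$. All other flows get bandwidth $B_+$.

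Put $x_1=a$, and let $x_{j+1}$ be the last link of the route reached by a flow through $x_j$. The sequence increases strictly until it reaches $x_n=b$. Consecutive terms share a flow, and no flow contains three terms.

Give the deficit $\min(c_{new},B_-)$ to $x_2,\dots,x_n$. Give it also to $x_1$ if an independent fair coin shows heads. All other deficits are zero. Let $s$ be the number of links with a deficit in the cluster, and suppose that a cheap flow exists.

- If $s$ is even, there is a cover of cost $\alpha B_+s/2$. A cover containing a cheap flow still needs $s/2$ other flows. Its excess is at least $\alpha B_-$.
- If $s$ is odd, there is a cover of cost $\alpha B_+(s-1)/2+\alpha B_-$. A cover without a cheap flow needs $(s+1)/2$ flows. Its excess is at least $\alpha(B_+-B_-)$.

Only link $b$ can preempt a cheap flow. If $b-a>t$, its decision is independent of the coin, given the flows. The expected excess in the cluster is then at least $\frac\alpha2\min(B_-,B_+-B_-)$. Excesses add over clusters.

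A link $b\in[t+2,L]$ ends such a cluster if node $b$ is free, the preceding $t+1$ nodes are not, and a flow on $[b,b]$ exists. This event has probability
$$(q_{t+1}-q_{t+2})\big(1-e^{-\mu(1-p)^2}\big).$$
Summing over $b$ and applying Lemma 3 completes the proof. ∎

### I. Proof of Theorem 4

**(a)** The sweep of the whole route is optimal by Lemma 4. Call it the *reference*. Call a block *bad* if its own sweep differs from the reference at some link of the block.

The sweep of a block $I$ uses at most $\mathrm{OPT}(I)+m$ flows in $I$, by Lemma 4. The reference has at least $\mathrm{OPT}(I)$ flows active in $I$, and at most $2m$ of them are also active outside $I$. Replacing the reference decisions on all bad blocks therefore raises the cost by at most $3m$ per bad block.

Consider a block $[a,b]$. Except with probability $2\mu p^{h/2}$, no flow contains both $a-h/2$ and $a$, and no flow contains both $b$ and $b+h$. Assume that this holds. Then truncation affects neither sweep up to link $a-h/2$. The two sweeps also use the same order of preference up to link $b$. If $b+h\ge L$, both truncate at $L$, and otherwise truncation has no effect.

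If $a-h\le1$, the sweeps begin together and the block is not bad. Otherwise Lemma 5 shows that their untruncated versions agree at link $a-h/2$, except with probability $Ce^{-ch/\ell^3}$. Thus
$$P(\text{bad})\le\min\{1,\ Ce^{-ch/\ell^3}+2\mu p^{h/2}\}\le Ce^{-ch/\ell^3},$$
after adjusting the constants.

If $L\le h$, there is one block and $\Delta=0$. Otherwise there are at most $2L/h$ blocks. Since $h\ge t/4$, part (a) follows.

**(b)** We construct traffic in which the correct decision at the middle of a segment depends on the ends of the segment.

*The interior.* Put $Z=3t$ and consider the segment $[1,Z]$. Call a flow *inner* if it lies in $[2,Z-1]$. Apply Steps 1 and 2 of Appendix E with $\theta=0$, $z_0=\ell$ and $n=2m$. Let $K$ be the largest multiple of $2m$ with $\ell+Kv/(2m)\le Z-3\ell$.

By (5), with probability at least
$$(1-Cp^g)^Z\,c\,e^{-CZ/\ell^3}\ge c\,e^{-Ct/\ell^3},$$
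all links in $[2,Z]$ are regular and the sequence is spread up to $K+2m$. The inner flows then have the following property.

(P) There are links $\ell=z_0<z_1<\dots<z_{K+2m}<Z$ with $z_{2m}\le3\ell$ and $z_{K+1}\ge Z-5\ell$. For $1\le j\le K$, the largest head of an inner flow starting at or before $z_j$ is $z_{j+2m}$. It is attained by a flow $f_j$ starting in $(z_{j-1},z_j]$.

Condition on inner flows satisfying (P), and fix such a sequence.

*Two completions.* For $\sigma\in\{0,1\}$, let $C_\sigma$ be the event that the flows through link 1 or link $Z$ are exactly the following:

- one flow on $[1,z_j-1]$ for each $j\equiv\sigma\pmod2$ with $1\le j\le2m$;
- one flow on $[z_j,Z]$ for each $j\equiv\sigma\pmod2$ with $K<j\le K+2m$.

These flows have length at most $6\ell$. The event $C_\sigma$ concerns only flows that are not inner, so its conditional probability is at least
$$c'_\mu=e^{-2\mu}\big(\mu(1-p)^2p^{6\ell}\big)^{2m}.$$

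On $C_\sigma$, no flow crosses either end of the segment. Links 1 and $Z$ carry exactly $m$ flows each, so all $2m$ end flows must be preempted. The end flows and the $K/2$ flows $f_j$ with $j\equiv\sigma\pmod 2$ form a cover $O_\sigma$. It contains each of the points $z_1,\dots,z_{K+2m}$ exactly $m$ times.

*The optimal covers.* Divide these points into $2m$ classes by their index modulo $2m$. By (P), an inner flow contains at most one point of each class. Each $f_j$ contains exactly one point of each class. Once the end flows are preempted, the remaining demands in each class therefore total $K/2$.

It follows that $O_\sigma$ is optimal. Moreover, in every optimal cover, each inner flow contains exactly $2m$ consecutive points, and each point is covered exactly $m$ times.

Let $y_j$ count the inner flows of an optimal cover whose first point is $z_j$, with $y_j=0$ for $j\le0$. Then $y_{j-2m+1}+\dots+y_j$ equals the remaining demand at $z_j$. These equations determine the $y_j$ recursively, so they are the same as for $O_\sigma$. Hence *in every optimal cover on $C_\sigma$, the first point of each inner flow has an index of parity $\sigma$.*

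*The error.* Link $\lfloor Z/2\rfloor$ must preempt an inner flow. Since $t\ge\ell^3$, it sees no end flow, and its view is the same on $C_0$ and $C_1$. For each value of the seed, its choice is therefore incompatible with optimality on at least one of these events. The excess on the segment is then at least one flow.

The route contains $\lfloor L/Z\rfloor$ disjoint segments, and excesses add over segments whose ends no flow crosses. Thus
$$E(\Delta)\ge\frac Wm\Big\lfloor\frac L{3t}\Big\rfloor c'_\mu\,c\,e^{-Ct/\ell^3}.$$
Finally, $1/t\ge\ell^{-3}e^{-t/\ell^3}$. The factor $1/t$ can therefore be absorbed into $c_\mu$ and $C$. ∎
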